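# The Optimal Distribution-Dependent Generalization Bound for Convex Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Liu and Gao (2024) gave generalization bounds for adversarial training that depend on the data distribution. The leading term of their convex bound, however, is the same for all distributions. We determine how far knowledge of the distribution can reduce this term. Let $\eta$ be the gradient discrepancy allowed by the attack, $\alpha$ the step size and $T$ the number of steps. Fix any distribution $\mathcal D$ that gives no input probability above $1/n$, where $n$ is the sample size. Up to constants and the usual bound for standard training, the largest robust generalization gap over smooth convex losses is $\eta\alpha\sqrt T\,(\eta+\mathcal W_n(\mathcal D))$. Here $\mathcal W_n$ is a truncated Wasserstein distance between the sample and the population. The result covers one or several passes, all $\ell_p$ attacks with $1<p\le\infty$, and input dimension logarithmic in $T$. In particular, robust overfitting occurs on every atomless distribution, however concentrated it is. An injective poisoning map with budget comparable to the attack radius changes the expression above by at most a constant factor.

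## 1 Introduction

Adversarial training (Madry et al. 2018) often fits its training set much better than its test set (Rice, Wong and Kolter 2020). Stability analysis attributes this to the inner maximization, which makes the loss non-smooth. For convex losses, Xiao et al. (2022) bound the resulting extra generalization gap by $L\eta\alpha T$, where $L$ is the Lipschitz constant of the loss.

Wang, Liu and Gao (2024) brought the data distribution into this analysis, with the aim of explaining how poisoning changes the robust generalization gap. In their convex bound, the data-dependent quantities occur only in terms divided by $n$, and $L\eta\alpha T$ remains. They ask for bounds that reflect the distribution more closely. Their assumptions seem to leave room for this, because the gradient is Lipschitz in the input. One would expect concentrated or low-dimensional data to generalize well, as they do in standard training.

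A worst-case example cannot settle this question, since it rules out improvement only on its own distribution. In this paper the distribution is given first, and we construct a loss for it. We prove three results.

1. **A lower bound for each distribution.** On every distribution without heavy atoms, some smooth convex loss has robust generalization gap $\Omega(\eta\alpha\sqrt T(\eta+\mathcal W_n))$.
2. **A matching upper bound.** No smooth convex loss has a larger gap, up to constants and the bound for standard training.
3. **Overfitting from a nearly optimal start.** With two or more passes, the population risk can rise by $\Omega(\eta^2\alpha\sqrt T)$ on every such distribution, even from a flat and nearly optimal initialization.

The main new step is geometric. We show that an attack can send a constant fraction of any such distribution to many well-separated points, even when the clean inputs are arbitrarily close together. Structure of the data below the attack radius therefore gives no protection.

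Section 3 fixes the setting, Section 4 states the results, and Section 5 gives examples. Appendix A contains the proofs.

## 2 Related Works

**Algorithmic Stability.** Hardt, Recht and Singer (2016) bounded the uniform stability of SGD for smooth losses, and Kuzborskij and Lampert (2018) gave data-dependent versions. Bassily et al. (2020) treated non-smooth convex losses, and Xing, Song and Cheng (2021) applied that analysis to adversarial training. Xiao et al. (2022) introduced approximate smoothness, on which Wang, Liu and Gao (2024) build.

**Lower Bounds.** Xiao et al. (2022) exhibit an approximately smooth function and two data sets whose SGD outputs are $\Omega(\eta\alpha\sqrt T)$ apart. This bounds a distance between parameters and does not give a generalization gap. Zhang et al. (2021) prove worst-case stability lower bounds and leave data-dependent ones open.

For non-smooth convex losses, lower bounds on risks and gaps appear in Amir, Koren and Livni (2021), Koren et al. (2022), Schliserman, Sherman and Koren (2024), and Livni (2024). The closest result is due to Vansover-Hager, Koren and Livni (2025), who show that SGD can overfit in its second pass. Each of these works designs its own distribution.

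We borrow three ideas from this literature: storing the sample in tiny coordinates (Schliserman et al.; Livni), moving along a fresh coordinate at each step (Bassily et al.), and penalizing codewords that the sample misses (Feldman 2016). Our task is to realize them through an $\ell_p$ attack on a smooth loss, with the distribution prescribed.

**Transport Bounds.** Wasserstein distances between sample and population appear in the upper bounds of Chuang et al. (2021) and Hou et al. (2023), and for an adversarial training model in Kim and Kwon (2026). Those arguments use Lipschitz regularity of a predictor or a potential in the input. We assume such regularity only for the parameter gradient. We know of no earlier matching lower bound for adversarial SGD on a prescribed distribution.

## 3 Preliminaries

### 3.1 Robust Generalization Gap

Inputs lie in $\mathbb R^d$ with the norm $|z|=\|z\|_p$, and $B(z)$ is the closed ball of radius $\epsilon$ around $z$. Parameters carry the Euclidean norm $\|\cdot\|$, and $\nabla$ is the parameter gradient. All distributions have compact support. For $S=(z_1,\dots,z_n)\sim\mathcal D^n$, let $\mathcal D_S$ be the empirical distribution. We write $\mathcal Df=\int f\,d\mathcal D$.

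A loss $l$ defines
$$h(\theta,z)=\max_{z'\in B(z)}l(\theta,z'),\qquad \mathcal R_{\mathcal D}(\theta)=\mathcal Dh(\theta,\cdot),\qquad \mathcal R_S(\theta)=\mathcal D_Sh(\theta,\cdot).$$

**Adversarial Training.** The algorithm shuffles $S$ once and cycles through it for $T\ge n$ steps. On visiting $z$, it selects a maximizer $z^*\in B(z)$ of $l(\theta_t,\cdot)$ and sets
$$\theta_{t+1}=\theta_t-\alpha\nabla l(\theta_t,z^*).$$
Our results hold for every measurable rule for breaking ties. The robust generalization gap is
$$\mathrm{gen}=\mathbb E[\mathcal R_{\mathcal D}(\theta_{T+1})-\mathcal R_S(\theta_{T+1})].$$
Since the sample is i.i.d., the proofs may take the order to be $z_1,\dots,z_n$.

Wang, Liu and Gao use labelled inputs in $[0,1]^d$. Our lower bounds apply there whenever the images lie in $[\epsilon,1-\epsilon]^d$, because no ball is clipped and the loss may ignore the label.

### 3.2 On-Average Stability

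Write $\mathcal A(S)=\theta_{T+1}$, and let $S^{i,z}$ be $S$ with $z_i$ replaced by an independent $z\sim\mathcal D$. On-average stability is a bound on $\mathbb E[h(\mathcal A(S),z)-h(\mathcal A(S^{i,z}),z)]$ for all $i$. Because of the shuffle, this expectation equals $\mathrm{gen}$ for every $i$. Our bounds on the gap are thus also bounds on the best on-average stability constant.

## 4 Theoretical Results

### 4.1 Lipschitz Conditions

We use the conditions on $l$ from which Wang, Liu and Gao derive their convex bound.

**Definition 1.** A continuous loss $l\ge0$ is *admissible* if it is convex, differentiable and $L$-Lipschitz in $\theta$, and
$$\|\nabla l(\theta,z)-\nabla l(\theta',z')\|\le\beta\|\theta-\theta'\|+L_z|z-z'|.$$

**Definition 2.** The *optimal distribution-dependent bound* $\Gamma(\mathcal D)$ is the supremum of $\mathrm{gen}$ over admissible losses in any finite parameter dimension, initial points and tie-breaking rules.

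Any valid bound computed from $\mathcal D$, the Lipschitz constants and $(\epsilon,\alpha,T,n)$ is at least $\Gamma(\mathcal D)$.

### 4.2 Preliminaries for Analysis

Put
$$\eta=2\epsilon L_z,\qquad \Delta=\eta\alpha\sqrt T,\qquad a=\min\{L,\beta\Delta\},\qquad \varepsilon_{\rm std}=\frac{L^2\alpha T}{n}.$$
The last quantity is the order of the Hardt–Recht–Singer bound for standard training. We assume $0<\eta\le L$ and $\alpha\le1/\beta$.

Let $W$ be the 1-Wasserstein distance for the metric $\rho(z,z')=\min\{L_z|z-z'|,a\}$. Define
$$\mathcal W_n(\mathcal D)=\mathbb E\,W(\mathcal D,\mathcal D_S),\qquad \mathrm{TV}_n(\mathcal D)=\mathbb E\,\mathrm{TV}(\mathcal D,\mathcal D_S)\le1.$$

**Definition 3.** $\mathcal D$ is *diffuse* if $\mathcal D(\{z\})\le1/n$ for every $z$.

This includes all atomless distributions and the uniform distribution on any $n$ or more images.

The letters $c,C$ denote positive absolute constants. The lower bounds require, for a sufficiently large $C$,
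$$1<p\le\infty,\qquad n\ge C,\qquad d\ge C\ln T,\qquad \alpha\ge\frac1{\beta\sqrt T}.\tag{1}$$

### 4.3 Convex Adversarial Losses

**Theorem 4 (Lower bound).** Under (1), every diffuse distribution satisfies
$$\Gamma(\mathcal D)\ge c\,\Delta\,\big(\eta+\mathcal W_n(\mathcal D)\big).$$

**Proof sketch.** We remove mass from $\mathcal D$ with $\epsilon$-balls, taking $O(1/n)$ at a time and keeping the centers well separated. Peaks of the loss at these centers make the attack send each removed piece to its own center. The peak heights do not depend on $\theta$, so Definition 1 does not constrain them.

On the remaining inputs, the attack can choose among many gradients of size $\Theta(\eta)$. We use this choice to write a description of the sample into a codeword of norm $\Theta(\Delta)$. Near the codeword, the loss contains a Lipschitz function that distinguishes the sample from the population. The separated centers give the term $\eta$. A compression lemma, which describes a nearly optimal transport potential in $O(nd)$ bits, gives the term $\mathcal W_n$.

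**Theorem 5 (Upper bound).** For every distribution, every $1\le p\le\infty$ and every admissible loss,
$$|\mathrm{gen}|\le\Delta\big(\eta\,\mathrm{TV}_n(\mathcal D)+2\mathcal W_n(\mathcal D)\big)+21\,\varepsilon_{\rm std}.$$

**Proof sketch.** The iterates stay within $\Delta$ of those of a stable algorithm, namely SGD on a smoothed loss. The difference between the adversarial losses of the two outputs is within $\eta\Delta/2$ of an $L_z\Delta$-Lipschitz function of the input. Kantorovich duality then applies.

**Corollary 6.** Under (1), every diffuse $\mathcal D$ satisfies
$$\Gamma(\mathcal D)+\varepsilon_{\rm std}=\Theta\Big(\eta\alpha\sqrt T\,\big(\eta+\mathcal W_n(\mathcal D)\big)+\varepsilon_{\rm std}\Big).$$
If $T\le n^2(\eta/L)^4$, then $\varepsilon_{\rm std}\le\eta\Delta$, and $\varepsilon_{\rm std}$ can be deleted from both sides.

**Comparison.** Let $\sigma^2$ bound the variance of the stochastic gradients, and let $r=\mathcal R_{\mathcal D}(\theta_1)-\inf\mathcal R_{\mathcal D}$. The bounds for constant step size are as follows.

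- Xing et al. (2021): $O(L^2\alpha\sqrt T+\varepsilon_{\rm std})$.
- Xiao et al. (2022): $O(L\eta\alpha T+\varepsilon_{\rm std})$.
- Wang, Liu and Gao (2024), for one pass: $O\big(L\eta\alpha T+(\alpha\sigma LT+\alpha\sqrt\eta L^{3/2}T+L\sqrt{\alpha rT})/n\big)$.
- This paper: $O\big(\eta\alpha\sqrt T(\eta+\mathcal W_n(\mathcal D))+\varepsilon_{\rm std}\big)$.

Since $\eta+\mathcal W_n\le2L$, the term $L\eta\alpha T$ can be reduced by a factor of order at least $\sqrt T$. Theorem 4 shows that the reduced term is attained on each diffuse distribution separately.

**Remark 7.** Definition 1, like the assumptions of Wang, Liu and Gao, does not bound the Lipschitz constant of $l$ itself in $z$. Our construction uses this freedom, and any construction must. If that constant were $K$, the gap would be at most $K$ times the diameter of the support.

### 4.4 Multiple-pass Case

The loss in Theorem 4 has a large initial suboptimality $r$. The bounds of Wang, Liu and Gao suggest that small $r$ and low initial curvature should help. From the second pass on, they cannot remove the term $\eta\Delta$.

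**Theorem 8.** Assume (1) and $T\ge2n$. For every diffuse $\mathcal D$ and every $r_0>0$, there are an admissible loss and an initial point such that:

1. $r\le r_0$, and $l$ is $\eta$-Lipschitz in $\theta$;
2. $l(\cdot,z)$ is affine near $\theta_1$ for every $z$;
3. both $\mathrm{gen}$ and $\mathbb E\mathcal R_{\mathcal D}(\theta_{T+1})-\mathcal R_{\mathcal D}(\theta_1)$ are at least $c\,\eta^2\alpha\sqrt T$.

At $\alpha=1/(\beta\sqrt T)$, training therefore raises the robust population risk by $c\eta^2/\beta$, independently of $n$.

### 4.5 Poisoned Generalization Gap

Following Wang, Liu and Gao, a poisoning attack is a measurable map $\mathcal P$ with $|\mathcal P(z)-z|\le\epsilon'$. Both training and test data are then drawn from $\mathcal P_\#\mathcal D$.

**Corollary 9.** Assume (1).

1. If $\mathcal P_\#\mathcal D$ is diffuse, then
$$\Gamma(\mathcal P_\#\mathcal D)\ge\frac{c}{1+\epsilon'/\epsilon}\big(\Gamma(\mathcal D)-21\varepsilon_{\rm std}\big).$$
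The same holds with the two distributions exchanged if $\mathcal D$ is diffuse.
2. If $\mathcal P$ takes at most $M$ values on the support of $\mathcal D$, then
$$\Gamma(\mathcal P_\#\mathcal D)\le2a\Delta\sqrt{M/n}+21\varepsilon_{\rm std}.$$

Injective maps preserve diffuseness. At the ratio $\epsilon'=2\epsilon$ used in the CIFAR-10 experiments of Wang, Liu and Gao, such a map changes $\Gamma+\varepsilon_{\rm std}$ by at most a constant factor. A bound that predicts a change of order must use more information about the loss. Part 2 shows that a poison which merges inputs can do more, and that Theorem 4 needs some restriction on atoms.

## 5 Examples

**A short segment.** Let $\mathcal D$ be uniform on a segment of length $\delta$. In standard training, gradient steps are nonexpansive, so replacing one sample moves the output by at most $2\alpha L_z\delta T/n$. Symmetrizing over the old and new sample gives $\mathrm{gen}\le(L_z\delta)^2\alpha T/n$, which vanishes with $\delta$. In adversarial training, $\Gamma(\mathcal D)\ge c\eta^2\alpha\sqrt T$ for every $\delta>0$.

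**Low intrinsic dimension.** Let $p=\infty$, and let $\mathcal D$ be uniform on $[0,1]^j\times\{0\}^{d-j}$ with $j\ge3$. The expected untruncated Wasserstein distance is $O_j(n^{-1/j})$ (Fournier and Guillin 2015). Also, $n$ balls of radius $n^{-1/j}/4$ cover at most $2^{-j}$ of the mass. Hence
$$\eta+\mathcal W_n(\mathcal D)=\Theta_j\big(\min\{a,\ L_z(\epsilon+n^{-1/j})\}\big).$$
This factor stops improving once $n$ is of order $\epsilon^{-j}$.

## 6 Conclusion

For smooth convex losses, we determined the optimal distribution-dependent cost of the adversary. On diffuse distributions it depends on the data only through a truncated Wasserstein distance, and it is always at least of order $\eta^2\alpha\sqrt T$.

**Limitations and future works.** The hard losses are built for the given $\mathcal D,n,T,\alpha$, have very many parameters, and use exact inner maximization. They show what the assumptions permit and make no prediction about a particular network. Constants are not optimized. We do not determine the distribution dependence of $\varepsilon_{\rm std}$. Lower bounds for heavy atoms, for $p=1$, for clipped attacks and for smaller or decaying steps remain open.

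## A Proofs

### A.1 Proof of Theorem 4

The proof uses four lemmas. Condition (1) gives
$$T\le2^d,\qquad e^{d/8}>dn,\qquad \eta\le a\le\eta\sqrt T.$$
Put $\epsilon_1=\epsilon/20$, $\epsilon_2=10^{-7}\epsilon$ and $A=260^d$. We use the volume bound: a $\delta$-separated subset of a ball of radius $\varrho$ has at most $(1+2\varrho/\delta)^d$ points.

Call $y$ *regular* if $\mathcal D(\partial B(y))=0$. By Fubini's theorem, Lebesgue-almost every point is regular. For a finite measure $\nu$, the map $y\mapsto\nu(B(y))$ is upper semicontinuous, and $y\mapsto\nu(\operatorname{int}B(y))$ is lower semicontinuous.

**Lemma 10 (Separation).** Let $\mathcal D$ be diffuse. There is a finite list of regular points, called *pins*, each with a label in $[n]$, with the following properties. Call $z$ *pinned* if $B(z)$ contains a pin, and give $z$ the label of the first such pin.

1. The pinned inputs have probability in $[1/4,1/2]$, and each label has probability at most $7/n$.
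2. Pins with different labels are at least $\epsilon_1/2$ apart.
3. The pins form a union of two $\epsilon_1$-separated sets.

*Proof.* For $p<\infty$, let $G$ be a maximal $\epsilon_1$-separated subset of $\mathbb R^d$, translated so that all its points are regular. For $p=\infty$, let $G$ be a translate of $\epsilon_1\mathbb Z^d$ whose axis-parallel lattice hyperplanes are $\mathcal D$-null. Its points are regular too.

We append pins until their balls cover mass at least $1/4$. Let $\nu$ be the restriction of $\mathcal D$ to the set not yet covered. If some $y\in G$ has $0<\nu(B(y))\le3/n$, append it. Otherwise,
$$\nu(B(y))=0\quad\text{or}\quad\nu(B(y))>3/n\qquad\text{for every }y\in G.\tag{2}$$
In this case we append an *extra* pin. This is a regular point $y$, at distance at least $\epsilon_1$ from all earlier extra pins, with
$$1/(dn)\le\nu(B(y))\le3/n.\tag{3}$$
By (3), there are at most $dn$ earlier extra pins. We now show that another one exists.

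By Hoeffding's inequality and greedy selection, there are at least $e^{d/8}$ vectors $s\in\{\pm1\}^d$ with pairwise Hamming distance at least $d/4$. For $p<\infty$, let $z_s$ maximize $\langle s,\cdot\rangle$ on $\operatorname{supp}\nu$. For $p=\infty$, let $z_s$ maximize it among the centers of lattice cubes of positive $\nu$-mass. Put $y_s=z_s+\epsilon d^{-1/p}s$.

Suppose $s,s'$ differ in $j$ coordinates. Since $\langle z_s-z_{s'},s-s'\rangle\ge0$, Hölder's inequality gives
$$2j^{1-1/p}\,|y_s-y_{s'}|\ge\langle y_s-y_{s'},s-s'\rangle\ge4j\epsilon d^{-1/p}.$$
Thus $|y_s-y_{s'}|\ge\epsilon/2$. As $e^{d/8}>dn$, some $y_s$ is at distance at least $\epsilon/4=5\epsilon_1$ from every earlier extra pin. It suffices to find a regular point satisfying (3) within $4\epsilon_1$ of this $y_s$.

*Case $p<\infty$.* Let $u=d^{-1/p}s$, a unit vector. By the choice of $z_s$, the point $y_s+\epsilon_1u$ is at distance at least $\epsilon+\epsilon_1$ from $\operatorname{supp}\nu$. Choose $g\in G$ within $\epsilon_1$ of $y_s-2\epsilon_1u$. Then $z_s\in\operatorname{int}B(g)$, so (2) and regularity give $\nu(\operatorname{int}B(g))>3/n$. Consequently, every sufficiently small translate of the segment $[g,\,y_s+\epsilon_1u]$ starts in the open set
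$$O=\{y:\nu(\operatorname{int}B(y))>1/n\}$$
and ends outside it.

For $z\ne z'$, the spheres $\partial B(z)$ and $\partial B(z')$ meet transversally, except possibly at $(z+z')/2$. Indeed, the norm is $C^1$ away from zero and strictly convex, so parallel normals at a common point $y$ force $y-z=\pm(y-z')$. Apart from that midpoint, the intersection is a $C^1$ manifold of codimension two. Almost every translate of the segment therefore misses the intersection.

By Fubini's theorem, we can choose an arbitrarily small translate that misses it for $\nu\otimes\nu$-almost every pair $z\ne z'$. For every $y$ on this translate, the off-diagonal part of $\partial B(y)\times\partial B(y)$ is null. Hence
$$\nu(\partial B(y))^2=\sum_{z\in\partial B(y)}\nu(\{z\})^2\le\frac{\nu(\partial B(y))}{n}.$$
Take $y$ on the translate and on the boundary of $O$. Then $\nu(B(y))\le2/n$ and $|y-y_s|<4\epsilon_1$. By upper semicontinuity, every regular point of $O$ close enough to $y$ satisfies (3).

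*Case $p=\infty$.* After reflections, $s=\mathbf 1$. Let $X=x_0+[0,\epsilon_1]^d$ be the lattice cube centered at $z_s$. All other lattice cubes in $x_0+[0,\infty)^d$ are $\nu$-null. So for $x\in X$,
$$F(x):=\nu(B(x+\epsilon\mathbf 1))=\nu\{z\in X:z\ge x\},$$
where the order is coordinatewise. Since $x_0+\epsilon\mathbf 1\in G$, (2) gives $F(x_0)>3/n$.

Let $x$ maximize the sum of coordinates on the compact set $\{x\in X:F(x)\ge1/(dn)\}$. The faces of $X$ are null, so each coordinate of $x$ can be increased within $X$. Any such increase brings $F$ below $1/(dn)$. Letting the increase tend to zero gives
$$\nu\{z\in X:z\ge x,\ z_j>x_j\}\le1/(dn)\qquad\text{for each }j.$$
These $d$ sets and the point $x$ cover $\{z\in X:z\ge x\}$, so $F(x)\le2/n$. Choose $x'\le x$ close to $x$ with $x'+\epsilon\mathbf 1$ regular. The ball around this point contains $\{z\in X:z\ge x\}$, and it satisfies (3) by upper semicontinuity.

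*Labels.* The process terminates, since only finitely many grid balls meet the support and each is used at most once. It covers mass at most $1/4+3/n\le1/2$. The grid pins and the extra pins are each $\epsilon_1$-separated.

Join two pins if they are less than $\epsilon_1/2$ apart. Each pin has at most one partner, so each resulting group removed mass at most $6/n$. Collect the groups into classes, closing a class once its mass reaches $1/n$. This gives at most $n$ classes, each of mass at most $7/n$. Use the classes as labels. ∎

**Lemma 11 (Compression).** Let $P$ have finite support, let $m\le n$, and let $S=(z_1,\dots,z_m)\sim P^m$. There are a map $q$ with at most $A$ values and $L_z$-Lipschitz functions $f_v:\mathbb R^d\to[0,a]$ such that, for $v=(q(z_1),\dots,q(z_m))$,
$$\mathbb E(P-P_S)f_v\ge\mathcal W_m(P)/256-4\eta.$$

*Proof.* Write $\mathsf d(z,z')=L_z|z-z'|$ and $\mathcal W=\mathcal W_m(P)$. For an independent $z\sim P$, let $u=\Pr\{\mathsf d(z,S)\ge a\}$. Every coupling of $P$ and $P_S$ moves $z$ into $S$, so $\mathbb E\rho(z,S)\le\mathcal W$.

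*Case $au\le\mathcal W/16$.* Fix a realization $S_0$ with
$$\mathbb E_z\big[\rho(z,S_0)/16+a\,\mathbf 1\{\mathsf d(z,S_0)\ge a\}\big]\le\mathcal W/8.$$
For each point of $S_0$ and each integer $j\ge0$ with $2^j\eta<2a$, cover its $\mathsf d$-ball of radius $2^j\eta$ by at most $65^d$ balls of radius $2^j\eta/32$. This uses at most $m(2+d/2)65^d\le A$ centers. Let $q(z)$ be a nearest center.

If $\mathsf d(z,S_0)<a$, then $\mathsf d(z,q(z))\le\eta+\mathsf d(z,S_0)/16$. Therefore
$$e:=\mathbb E\rho(z,q(z))\le\eta+\mathcal W/8.$$
Let $f_v$ be an optimal Kantorovich potential for $W(q_\#P,q_\#P_S)$. It depends on $S$ only through $v$. Extend it to a function on $\mathbb R^d$ that is 1-Lipschitz for $\rho$, and shift it into $[0,a]$. Then
$$\mathbb E(P-P_S)f_v\ge\mathbb E\,W(q_\#P,q_\#P_S)-2e\ge\mathcal W-4e\ge\mathcal W/2-4\eta.$$

*Case $au>\mathcal W/16$.* We use hashing as in Bloom (1970). Take a maximal $a/8$-separated subset of $\operatorname{supp}P$ for $\mathsf d$, and call it the net. Give its points independent uniform hashes in $[2m5^d]$. Let $q(z)$ be the hash of a nearest net point, and let $Y_v$ be the set of net points whose hash occurs in $v$. Put
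$$f_v(z)=\min\{(\mathsf d(z,Y_v)-a/8)_+,\ a/8\}.$$
This function vanishes on $S$.

Suppose $\mathsf d(z,S)\ge a$. At most $5^d$ net points are within $a/4$ of $z$, and none is the nearest net point of a sample. With probability at least $1/2$ over the hashes, none belongs to $Y_v$, and then $f_v(z)=a/8$. Some choice of hashes thus gives $\mathbb E(P-P_S)f_v\ge au/16\ge\mathcal W/256$. ∎

**Sites.** We will use either the pins of Lemma 10 or no pins. An input that is not pinned is *free*. Put $k=\lceil T/16\rceil$ and $Q=4A^2$, and call the elements of $[k]\times[Q]$ *colors*.

Take a maximal $\epsilon/2$-separated subset of $\operatorname{supp}\mathcal D$. Within $\epsilon/8$ of each of its points, place a *station*, consisting of one point called an *anchor* and one point of each color. We require all station points to be regular and at least $\epsilon_2$ from each other and from the pins.

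These points can be chosen one at a time. Different stations are at least $\epsilon/4$ apart, and at most $2\cdot11^d$ pins lie within $\epsilon/4$ of a station's center. Since
$$(2\cdot11^d+kQ)\,\epsilon_2^d<(\epsilon/8)^d,$$
a set of positive volume is available at each choice.

For $z\in\operatorname{supp}\mathcal D$, the ball $B(z)$ contains a whole station. Pins and station points are called *sites*. Pins and anchors are called *markers*. We order the markers by listing the pins first, in their given order, and let $\pi(z)$ be the first marker in $B(z)$.

**Codewords.** Fix $m\le\min\{n,T/2\}$ and a *message* $v\in V$ that is a function of $(\pi(z_1),\dots,\pi(z_m))$, where $|V|\le A^k$. A Hamming ball of radius $k/2$ in $[Q]^k$ has at most $2^kQ^{k/2}=Q^k/A^k$ words. We can therefore greedily assign words $(v[1],\dots,v[k])$ to the messages so that any two differ in at least $k/2$ positions.

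Let $0<\kappa\le10^{-9}$, $b=\kappa\eta$ and $R=\alpha b\sqrt k\ge\kappa\Delta/4$. In $\mathbb R^{[k]\times[Q]}$, put
$$x_{v,i}=\alpha b\sum_{j\le i}\mathbf e_{(j,v[j])},\qquad x_v=x_{v,k}.$$
For $v\ne v'$ and $0\le i\le k$,
$$\|x_v\|=R,\qquad\langle x_{v,i},x_{v'}\rangle\le R^2/2,\qquad\|x_v-x_{v'}\|\ge R.\tag{4}$$

Let $E$ be the event that at least $k$ of the steps $m<t\le3T/4$ visit free inputs. There are at least $T/5$ steps in this range, and each sample is visited at most $2T/n$ times. The number of free visits thus has mean at least $T/10$ and variance at most $T^2/(2n)$. Since $k\le T/15$, Chebyshev's inequality gives
$$\Pr(E^c)\le450/n.\tag{5}$$
With no pins, $E$ always holds.

**Auxiliary functions.** Fix a convex $\phi:\mathbb R\to\mathbb R$ that is bounded below and equals the identity on $[-L^2\alpha T,\infty)$. Choose it so that $\phi'$ takes values in $[0,1]$ and is $\beta/L^2$-Lipschitz.

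For a set $Y$, put
$$\chi_Y(z)=\min\{1,\,(2-4\operatorname{dist}(z,Y)/\epsilon_2)_+\}.$$
If the sets $Y_j$ are mutually at least $\epsilon_2$ apart, at most one $\chi_{Y_j}$ is nonzero at any point. For vectors with $\|g_j\|\le b$, it follows that
$$z\mapsto\sum_j\chi_{Y_j}(z)g_j\quad\text{has Lipschitz constant at most }8b/\epsilon_2\le L_z/4.\tag{6}$$

Finally, put $\bar h(\theta,z)=h(\theta,z)-h(\theta_1,z)$. Call $\theta$ *reachable* if $\|\theta-\theta_1\|\le L\alpha T$. All iterates are reachable.

**Lemma 12 (Writing the message).** Let $J(x,\tau,z)$, with $\tau\in\mathbb R$, be admissible with constants $L/2,\beta/2,L_z/2$. Suppose $J(0,\tau_1,z)=J_1$ for all $z$. Let $0<\xi\le\epsilon_2/4$. Let $U(z)$ be the $\xi$-neighborhood of $\pi(z)$ if $z$ is pinned, and of the set of station points if $z$ is free.

There are an admissible loss $l$ with parameter $\theta=(w,x,\tau)$, an initial point $(w_1,0,\tau_1)$, and a set of *good* inputs of probability at least $1-\xi$, with the following properties.

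1. For good $z$ and reachable $\theta$, every maximizer $z^*$ lies in $U(z)$, and
$$|\bar h(\theta,z)-J(x,\tau,z^*)+J_1|\le b\|x\|_\infty+\xi.$$
2. The function $l-J$ does not depend on $\tau$. It is $b$-Lipschitz in $x$, $2b$-Lipschitz in $\theta$, and affine in $\theta$ near $\theta_1$.
3. Call step $t$, visiting $z$, *quiet* if $J(x_t,\tau_t,\cdot)$ is constant on $U(z)$ and $\nabla_xJ(x_t,\tau_t,\cdot)=0$ there. If all samples are good and all steps before $t$ are quiet, then $x_t=x_{v,i}$. Here $i$ is the smaller of $k$ and the number of free visits in steps $m+1,\dots,t-1$.
4. $\mathcal R_{\mathcal D}(\theta_1)-\inf\mathcal R_{\mathcal D}\le J_1+\xi$.

*Proof.* We store the state of a finite automaton in $w$. A state consists of a time $t\le T+1$, a list of $\min\{t-1,m\}$ markers, and a counter $0\le i\le k$. The initial state $u_1$ has $t=1$ and $i=0$. For $t>m$, the list determines $v$.

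Each transition advances the time by one and is located at a site. The transitions from a state with $t\le T$ are as follows.

- If $t\le m$, each marker has one transition, which appends that marker to the list.
- If $t>m$ and $i<k$, each pin has one transition, which changes only the time. Each station point of color $(i+1,v[i+1])$ has one transition, which increments $i$.
- If $t>m$ and $i=k$, each marker has one transition, which changes only the time.

The vector $w$ has one coordinate per state, and $w_1=\alpha\mu\,\mathbf e_{u_1}$ for a small $\mu>0$. A transition $e:u\to u'$ has the linear form $\ell_e(w)=\mu(w_u-w_{u'})$. Each marker also receives a null transition with $\ell_e=0$.

Give the pins distinct integer ranks above 1, decreasing along their list. Give all station points rank 1. Give the anchors distinct offsets in $[0,\alpha\mu^2/2]$, decreasing along their list, and give all other sites offset 0. A transition $e$ inherits the rank $\mathrm{rk}_e$ and offset $o_e$ of its site.

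Call $z\in\operatorname{supp}\mathcal D$ good if $\big||z-y|-\epsilon\big|>2\delta$ for every site $y$. The sites are regular, so the probability of the good inputs tends to 1 as $\delta\to0$. Take $\delta<\xi/2$ small. Choose distinct points $y_e$, each within $\delta$ of the site of $e$. Choose $0<\delta'\le\delta$ so that the functions $\Lambda_e(z)=(1-|z-y_e|/\delta')_+$ have disjoint supports. Define
$$l(\theta,z)=J(x,\tau,z)+\sum_{y\text{ colored}}\chi_{\{y\}}(z)\,\phi(-b\,x_{\mathrm{color}(y)})+\sum_e\Lambda_e(z)\big[\phi(\ell_e(w))+o_e+\mathrm{rk}_eH\big]+2|\inf\phi|.$$
We choose $\mu$ small after $\delta'$, and then $H$ large.

*Admissibility and part 2.* The loss is continuous, nonnegative and convex in $\theta$. At each $z$, each sum has at most one nonzero term. By (6), the three constants of Definition 1 are at most
$$\frac L2+b+\sqrt2\mu,\qquad\frac\beta2+(b^2+2\mu^2)\frac\beta{L^2},\qquad\frac{3L_z}4+\frac{2\sqrt2\mu}{\delta'}.$$
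So $l$ is admissible for small $\mu$. At reachable points, $\phi$ acts as the identity in both sums. Part 2 follows once $\sqrt2\mu\le b$.

*Part 1.* For good $z$, the support of $\Lambda_e$ lies in $B(z)$ if the site of $e$ does, and is disjoint from $B(z)$ otherwise. Uniformly over reachable $\theta$, the terms of $l$ not involving $H$ have a finite Lipschitz constant $K$ in the input. For $J$, this follows by integrating its gradient from the initial point.

Take $H>2K\epsilon$. Each point $y_e\in B(z)$ then beats every other point in the support of $\Lambda_e$, and every point of $B(z)$ outside all supports. It also beats every $y_{e'}\in B(z)$ of lower rank. Thus every maximizer is a point $y_e$ of the highest available rank. Its site is $\pi(z)$ if $z$ is pinned, and a station point otherwise.

Put $H(z)=\mathrm{rk}(\pi(z))H+2|\inf\phi|$. At these candidate points,
$$l(\theta,y_e)=H(z)+J(x,\tau,y_e)+\ell_e(w)+o_e-b\,x_{\mathrm{color}(e)},\tag{7}$$
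where the last term is absent at markers. Both $\ell_e(w)$ and $o_e$ tend to zero with $\mu$, uniformly over reachable points. Applying (7) at $\theta$ and at $\theta_1$ proves part 1.

*Part 3.* Suppose inductively that $w=\alpha\mu\mathbf e_u$ and $x=x_{v,i}$, where $u$ is the correct current state. A transition out of $u$ has $\ell_e(w)=\alpha\mu^2$, and its color coordinate, if any, is zero. Every other transition has $\ell_e(w)\le0$. Also $x\ge0$, and offsets are at most $\alpha\mu^2/2$.

At a quiet step, $J$ is the same at all candidates, and at least one candidate is a transition out of $u$. By (7), the attack selects such a transition. For $t\le m$, the ranks and offsets make it the one at $\pi(z)$.

If the selected transition is $u\to u'$, the gradient step changes $w$ to $\alpha\mu\mathbf e_{u'}$. It changes $x$ to $x_{v,i+1}$ when $t>m$, $i<k$ and $z$ is free. Otherwise it leaves $x$ unchanged. This completes the induction.

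*Part 4.* For good $z$, the null transition at $\pi(z)$ gives $h(\theta,z)\ge H(z)$ for every $\theta$, while $h(\theta_1,z)\le H(z)+J_1+2\alpha\mu^2$. For arbitrary $z$ and $\theta$, the definition of $l$ gives
$$h(\theta_1,z)-h(\theta,z)\le J_1+\alpha\mu^2+2|\inf\phi|.$$
Since $\phi$ was fixed in advance, part 4 holds for small $\delta$ and $\mu$. ∎

We have $\mathrm{gen}=\mathbb E(\mathcal D-\mathcal D_S)\bar h(\theta_{T+1},\cdot)$, and $|\bar h|\le L^2\alpha T$ at reachable points. Training and test inputs that are not good therefore contribute $o(1)$ to the expectations below. Here $o(1)$ refers to $\xi\to0$ with the sites, $J$ and all problem parameters fixed.

**Lemma 13 (Reading the message).** Let $f_v:\mathbb R^d\to[0,a]$, $v\in V$, be $L_z$-Lipschitz. One can choose $J$ and $\tau_1$ in Lemma 12 so that, whenever $z$ and all samples are good,
$$\bar h(\theta_{T+1},z)=c_S+c_0\kappa R\,\big[F_S(z^*)+O(\eta\kappa+\eta T^{-1/2})\big]+O(\xi).$$
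Here $c_0>0$ and the implied constants are absolute. The number $c_S$ does not depend on $z$ and is bounded independently of $\xi$. On $E$ we have $F_S=f_v$. In all cases, $F_S=\lambda f_{v'}$ for some $\lambda\in[0,1]$ and $v'\in V$.

*Proof.* Write $\zeta=(x,\tau)/R$ and $\zeta_v=(x_v,0)/R$. Let $\omega$ be a smooth radial function with values in $[0,1]$, equal to 1 on the ball of radius $1/4$ and supported in the open ball of radius $1/2$. Its gradient norm and Hessian operator norm are bounded by an absolute constant $K_0\ge1$. By (4), the functions $\omega(\zeta-\zeta_v)$ have disjoint supports, all inside $\{\|\zeta\|<3/2\}$.

Let $N(\zeta)=\|\zeta\|^2/2$ for $\|\zeta\|\le2$, and $N(\zeta)=2\|\zeta\|-2$ otherwise. Let $\psi(0)=0$ and $\psi'(t)=\min\{1,t_+\}$. Put
$$\Phi(\zeta)=\psi\big(N(\zeta)+3\tau/R+7\big).$$
This function is nonnegative, convex and 5-Lipschitz, with a 26-Lipschitz gradient. On $\{\|\zeta\|<2\}$ the argument of $\psi$ exceeds 1, so $\nabla^2\Phi=I$. If $\|x\|\le R$ and $\tau\le-9R$, the argument is at most $9+\tau/R\le0$, so $\Phi$ and its gradient vanish.

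Set $c_0=1/(432K_0)$, $\tau_1=-L\alpha T/4$ and
$$J=\phi(-L\tau/4)-\inf\phi+c_0\kappa R\Big[K_0a\,\Phi(\zeta)+\sum_{v'\in V}f_{v'}(z)\,\omega(\zeta-\zeta_{v'})\Big].$$
On $\{\|\zeta\|<2\}$, the Hessian of the bracket is positive semidefinite. On $\{\|\zeta\|>3/2\}$, the bracket equals $K_0a\Phi$. It is thus locally convex everywhere, and hence convex.

The three constants of Definition 1 for the last term of $J$ are at most
$$6c_0\kappa K_0a\le\kappa L/72,\qquad 27c_0\kappa K_0a/R\le\beta/4,\qquad c_0\kappa K_0L_z.$$
The middle bound uses $a\le\beta\Delta$ and $R\ge\kappa\Delta/4$. The constants of the first term are $L/4$, $\beta/16$ and 0. Also $36R/(\alpha L)\le T/4$, so $\tau_1\le-9R$ and $J(0,\tau_1,\cdot)$ is constant. Lemma 12 therefore applies.

Call step $t$ *early* if $T+1-t\ge36R/(\alpha L)$. All steps $t\le3T/4$ are early. By induction with Lemma 12(3), every early step has
$$\|x_t\|\le R,\qquad\tau_t=-(T+1-t)\alpha L/4\le-9R,$$
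and so is quiet. After the early steps, $x=x_{v,i}$ for some $i$, with $i=k$ on $E$.

Fewer than $36R/(\alpha L)$ steps remain. Each adds $(0,\alpha L/4)$ to $(x,\tau)$, up to an error of norm at most $\alpha(b+\kappa L/72)\le2\kappa\alpha L$. Hence
$$\|(x_{T+1},\tau_{T+1})-(x_{v,i},0)\|\le72\kappa R\le R/4.$$
On $E$, the final point lies where $\omega(\zeta-\zeta_v)=1$. In all cases,
$$b\|x_{T+1}\|_\infty\le\kappa\eta R\,(k^{-1/2}+72\kappa).$$
Lemma 12(1) now gives the claim, with $F_S=\sum_{v'}\omega(\zeta_{T+1}-\zeta_{v'})f_{v'}$. ∎

*Proof of Theorem 4.* Take $m=\lfloor n/16\rfloor$, so that $m/n\ge1/17$ and $m\le k$. We construct two losses.

*First loss.* Use the pins of Lemma 10. Let $v$ be the set of labels of the pinned inputs among $z_1,\dots,z_m$. There are at most $2^n\le A^k$ messages. Let $Y_v$ be the set of pins whose labels are not in $v$, and put
$$f_v(z)=L_z\big(\epsilon_2-\operatorname{dist}(z,Y_v)\big)_+.$$
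This function equals $L_z\epsilon_2\le a$ on $Y_v$ and vanishes at every other site.

Let $I_v(z)$ indicate that $z$ is pinned with a label outside $v$. By Lemma 12(1), $f_v(z^*)=L_z\epsilon_2I_v(z)+o(1)$ for good $z$. The indicator vanishes on $z_1,\dots,z_m$, and the other samples are independent of $v$. Therefore
$$\mathbb E(\mathcal D-\mathcal D_S)I_v=\frac mn\,\mathbb E\,\mathcal DI_v\ge\frac1{17}\cdot\frac14\Big(1-\frac{7m}n\Big)\ge\frac1{125}.$$
Lemma 13 and (5) give
$$\mathrm{gen}\ge c_0\kappa R\Big[L_z\epsilon_2\Big(\frac1{125}-\frac{900}n\Big)-C\eta\,(\kappa+T^{-1/2})\Big]-o(1).$$
Now $L_z\epsilon_2=10^{-7}\eta/2$. Fix $\kappa$ to be a small absolute constant, and take the constant in (1) large. This yields
$$\Gamma(\mathcal D)\ge c\,\eta\Delta.\tag{8}$$

*Second loss.* Use no pins, and apply Lemma 11 to $P=\pi_\#\mathcal D$. The message is $v=(q(\pi(z_i)))_{i\le m}$, which takes at most $A^m\le A^k$ values. Both $z^*$ and $\pi(z)$ lie in $B(z)$, so $|f_v(z^*)-f_v(\pi(z))|\le\eta$. The event $E$ always holds, and the last $n-m$ samples are independent of $v$. Lemma 13 gives
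$$\mathrm{gen}\ge c_0\kappa R\Big[\frac mn\cdot\frac{\mathcal W_m(P)}{256}-C\eta\Big]-o(1).$$

An empirical distribution on $n$ points is the average of those of its $m$-element subsamples. Convexity of $W$ thus gives $\mathcal W_m(P)\ge\mathcal W_n(P)$. Since $|\pi(z)-z|\le\epsilon$, we also have $\mathcal W_n(P)\ge\mathcal W_n(\mathcal D)-\eta$. Consequently,
$$\Gamma(\mathcal D)\ge c\,\Delta\mathcal W_n(\mathcal D)-C\eta\Delta.\tag{9}$$
Adding a sufficiently large constant multiple of (8) to (9) proves the theorem. ∎

### A.2 Proof of Theorem 5

We use two published facts.

- A gradient step of size $\alpha$ on a convex function with a $2/\alpha$-Lipschitz gradient is nonexpansive (Hardt, Recht and Singer 2016).
- Suppose $\|\nabla l\|\le L$, and replacing one sample changes $\nabla l(\mathcal A(S),z)$ by at most $\gamma$ in norm, for every $z$. Then, by Lei (2023, Theorem 4.4),
$$\mathbb E\|(\mathcal D-\mathcal D_S)\nabla l(\mathcal A(S),\cdot)\|\le4\gamma+L/\sqrt n.\tag{10}$$

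*A smooth approximation.* Fix $z$ and write $h=h(\cdot,z)$. We use inexact quadratic upper models, in the sense of Devolder, Glineur and Nesterov (2014). For a parameter $\vartheta$ and $z'\in B(z)$, put
$$q_{\vartheta,z'}(\theta)=h(\vartheta)+\langle\nabla l(\vartheta,z'),\theta-\vartheta\rangle+\|\theta-\vartheta\|^2/\alpha.$$
Gradients at two inputs of $B(z)$ differ by at most $\eta$. Smoothness of $l$ at a maximizer for $\theta$ therefore gives
$$h(\theta)\le h(\vartheta)+\langle\nabla l(\vartheta,z'),\theta-\vartheta\rangle+\eta\|\theta-\vartheta\|+\frac{\|\theta-\vartheta\|^2}{2\alpha}\le q_{\vartheta,z'}(\theta)+e,$$
where $e=\alpha\eta^2/2$.

Let $\tilde h$ be the largest convex minorant of $\inf_{\vartheta,z'}q_{\vartheta,z'}$. Then $h-e\le\tilde h\le h$. Being convex and within a bounded distance of $h$, the function $\tilde h$ is $L$-Lipschitz. Its conjugate is the supremum of the $\alpha/2$-strongly convex functions $q_{\vartheta,z'}^*$. So $\nabla\tilde h$ is $2/\alpha$-Lipschitz.

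*Comparing the iterates.* Let $g=\nabla l(\theta,z^*)\in\partial h(\theta)$ and $\tilde g=\nabla\tilde h(\tilde\theta)$. For every $\vartheta$,
$$\tilde h(\tilde\theta)+\langle\tilde g,\vartheta-\tilde\theta\rangle\le h(\theta)+\langle g,\vartheta-\theta\rangle+\|\vartheta-\theta\|^2/\alpha,$$
$$h(\theta)+\langle g,\vartheta-\theta\rangle\le\tilde h(\tilde\theta)+\langle\tilde g,\vartheta-\tilde\theta\rangle+\|\vartheta-\tilde\theta\|^2/\alpha+e.$$
Take $\vartheta=\theta-\alpha(g-\tilde g)/2$ in the first inequality and $\vartheta=\tilde\theta+\alpha(g-\tilde g)/2$ in the second. Adding them gives
$$\langle g-\tilde g,\theta-\tilde\theta\rangle\ge\frac\alpha2\|g-\tilde g\|^2-e.$$
One step of each method thus increases $\|\theta-\tilde\theta\|^2$ by at most $2\alpha e=\alpha^2\eta^2$.

From now on, let $\theta$ and $\tilde\theta$ be the outputs of SGD on $h$ and on $\tilde h$, with the same initial point and sample order. Then $\|\theta-\tilde\theta\|\le\Delta$. By nonexpansiveness, replacing one sample moves $\tilde\theta$ by at most
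$$2\alpha L\lceil T/n\rceil\le\delta_0:=4L\alpha T/n.$$
The replace-one identity therefore gives
$$|\mathbb E(\mathcal D-\mathcal D_S)h(\tilde\theta,\cdot)|\le L\delta_0=4\varepsilon_{\rm std}.$$

*The difference of the losses.* The function $f(z)=l(\theta,z)-l(\tilde\theta,z)$ is $L_z\Delta$-Lipschitz. The difference $h(\theta,z)-h(\tilde\theta,z)$ lies between the minimum and maximum of $f$ on $B(z)$, so it is within $\eta\Delta/2$ of $f(z)$. Hence
$$|\mathrm{gen}|\le4\varepsilon_{\rm std}+\eta\Delta\,\mathrm{TV}_n(\mathcal D)+|\mathbb E(\mathcal D-\mathcal D_S)f|.$$

If $a=L$, then $|f|\le L\Delta$ shows that $f$ is $2\Delta$-Lipschitz for $\rho$. The last term is then at most $2\Delta\mathcal W_n(\mathcal D)$.

If $a=\beta\Delta<L$, write
$$f(z)=\langle\nabla l(\tilde\theta,z),\theta-\tilde\theta\rangle+f_1(z).$$
The remainder $f_1$ is $2L_z\Delta$-Lipschitz and takes values in $[0,\beta\Delta^2/2]$. It is therefore $2\Delta$-Lipschitz for $\rho$ and contributes at most $2\Delta\mathcal W_n(\mathcal D)$. By (10), the linear part contributes at most
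$$\Delta\big(4\beta\delta_0+L/\sqrt n\big)\le4L\delta_0+L^2\alpha\sqrt{T/n}\le17\varepsilon_{\rm std}.$$
This proves Theorem 5. Together with Theorem 4, it gives Corollary 6. ∎

### A.3 Proof of Theorem 8

Use the pins of Lemma 10, with $m=n$ and $\kappa=10^{-9}$. Let $V$ consist of all subsets of $[n]$, and let $v$ be the set of labels of the pinned samples. For each label $j$, let $Y_j$ be its set of pins. Following Feldman (2016), define
$$K_j=\{x:\langle x_{v'},x\rangle\le R^2/2\ \text{ for all }v'\not\ni j\}.$$
By (4), $K_j$ contains a neighborhood of 0 and every $x_{v,i}$ with $j\in v$. If $j\notin v$, then $\operatorname{dist}(x_v,K_j)\ge R/2$.

The Moreau envelope
$$\psi_j(x)=\min_{x'}\Big\{b\operatorname{dist}(x',K_j)+\frac\beta4\|x-x'\|^2\Big\}$$
is nonnegative, convex and $b$-Lipschitz, with a $\beta/2$-Lipschitz gradient. It vanishes on $K_j$, together with its gradient.

If $j\notin v$, every $x'$ is at distance at least $R/4$ from $x_v$ or from $K_j$. Condition (1) gives $\beta R\ge b/4$, so
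$$\psi_j(x_v)\ge\min\{bR/4,\ \beta R^2/64\}\ge bR/256.$$

By (6), Lemma 12 applies to $J=\sum_j\chi_{Y_j}(z)\psi_j(x)$, with $\tau_1=0$ and $J_1=0$. For $\xi\le r_0$, parts 2 and 4 of that lemma give the first two claims of the theorem.

Suppose all samples are good. For a free sample $z$, the function $J$ vanishes identically on $U(z)$. For a pinned sample with label $j$, it equals $\psi_j(x)$ on $U(z)$, and $j\in v$. By induction with Lemma 12(3), every step is quiet. Thus $x_{T+1}=x_{v,i}$ for some $i$, with $i=k$ on $E$.

At the output, $J$ vanishes at the attacked training inputs, and $b\|x_{T+1}\|_\infty\le bR/\sqrt k$. Lemma 12(1) gives
$$\mathbb E\mathcal R_S(\theta_{T+1})-\mathcal R_{\mathcal D}(\theta_1)\le bR/\sqrt k+o(1).$$
An independent test input is pinned with a label outside $v$ with probability at least $\frac14(1-7/n)^n\ge e^{-8}/4$. By (5),
$$\mathbb E\mathcal R_{\mathcal D}(\theta_{T+1})-\mathcal R_{\mathcal D}(\theta_1)\ge\Big(\frac{e^{-8}}4-\frac{450}n\Big)\frac{bR}{256}-\frac{bR}{\sqrt k}-o(1).$$
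Finally, $bR\ge\kappa^2\eta\Delta/4$ and $k\ge n/8$. Taking the constant in (1) large and $\xi$ small proves the third claim. ∎

### A.4 Proof of Corollary 9

Applying $\mathcal P$ moves each of $\mathcal D$ and $\mathcal D_S$ by at most $L_z\epsilon'$ in $W$. Thus
$$|\mathcal W_n(\mathcal P_\#\mathcal D)-\mathcal W_n(\mathcal D)|\le2L_z\epsilon'=\eta\epsilon'/\epsilon.$$
So $\eta+\mathcal W_n$ changes by a factor of at most $1+\epsilon'/\epsilon$ in either direction. Part 1 follows by applying Theorem 4 to one distribution and Theorem 5 to the other.

For a distribution on at most $M$ points, the Cauchy–Schwarz inequality gives $\mathrm{TV}_n\le\frac12\sqrt{M/n}$. Also $\mathcal W_n\le a\,\mathrm{TV}_n$ and $\eta\le a$. Part 2 now follows from Theorem 5. ∎
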